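# Equivalence of the two geometries of reparameterization: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of an overparametrized neural network carry two natural distances that ignore reparameterizations. One is the quotient of the Euclidean distance, and the other is the length distance of the generalized Gauss–Newton (GGN) matrix. The main theorem of Roy et al. (2024) says that they are topologically equivalent when the eigenvalues of the neural tangent kernel lie in a fixed interval $[l,L]\subset(0,\infty)$. We give a short proof. We show that the quotient distance is itself a length distance, obtained by replacing every non-zero eigenvalue of the GGN by one. The theorem then follows by comparing eigenvalues. The proof uses only the implicit function theorem and the fundamental theorem of calculus. It gives the optimal constants $\sqrt l$ and $\sqrt L$, and it does not need the Jacobian to be Lipschitz.

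## 1 Introduction

Many different weights of a neural network produce the same predictions on the training data, and an approximate posterior ought to treat them alike. Roy et al. (2024) formalize this in two ways. The first identifies weights that can be deformed into each other without changing the predictions. The second measures paths with the GGN matrix, which gives such deformations length zero. Their Theorem 4.5 states that the resulting distances are topologically equivalent, and this motivates their diffusion posterior.

The difficulty is that the kernel of the GGN is flat, while the sets of equivalent weights are curved. As an example, take two weights and a single prediction,
$$
F(a,b)=a+\cos b. \tag{1}
$$
At the origin the kernel is the $b$-axis, yet a small step $(0,h)$ along it changes the prediction. *How can motion in the kernel be free in the quotient, if it leaves the equivalence class?* The answer is that the curve $h\mapsto(1-\cos h,\,h)$ stays in the class and has the same initial velocity. The discrepancy is $o(h)$, so it disappears when we take a derivative.

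**In this paper**, we turn this remark into a proof by differentiating the quotient distance along a path. No partition of the path and no estimate on the rotation of the kernel is needed. The complete proof is in Appendix B. The companion statement that distance zero characterizes equivalent weights is not needed for the theorem, and we prove it separately in Appendix C.

## 2 Background: effective parameters

Let $f:\mathbb R^D\times\mathbb R^I\to\mathbb R^O$ be a network and $x_1,\dots,x_N$ the training inputs. Write
$$
F(w)=\big(f(w,x_1),\dots,f(w,x_N)\big)\in\mathbb R^{NO},
$$
and let $J_w$ be the Jacobian of $F$. Let $H_w\succeq0$ be the Hessian of the negative log-likelihood with respect to the outputs. It is a continuous function of $F(w)$, equal to the identity for a standard Gaussian likelihood. The GGN and the neural tangent kernel (NTK) are
$$
\mathrm{GGN}_w=J_w^\top H_wJ_w,\qquad \mathrm{NTK}_w=H_w^{1/2}J_wJ_w^\top H_w^{1/2}.
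$$
The following two distances are those of Roy et al. (2024).

**The quotient distance.** Write $w\sim w'$ if a piecewise differentiable path joins $w$ to $w'$ inside a level set of $F$. The space of effective parameters is $\mathcal P=\mathbb R^D/\!\sim$. A *chain* from $w_0$ to $w_1$ is a finite list of jumps $(p_1,q_1),\dots,(p_n,q_n)$ with $w_0\sim p_1$, $q_i\sim p_{i+1}$ and $q_n\sim w_1$. Set
$$
d_{\mathcal P}([w_0],[w_1])=\inf_{\text{chains}}\ \sum_{i=1}^n\|p_i-q_i\|.
$$

**The pullback distance.** Taking the infimum over paths $\gamma:[0,1]\to\mathbb R^D$ from $w_0$ to $w_1$, set
$$
d_{f^*H}(w_0,w_1)=\inf_\gamma\ \mathrm{len}(\gamma),\qquad
\mathrm{len}(\gamma)=\int_0^1\sqrt{\gamma'(t)^\top\,\mathrm{GGN}_{\gamma(t)}\,\gamma'(t)}\;dt.
$$

**Assumptions.** Roy et al. (2024, Appendix A) work under the following hypotheses.

- **(A1)** $F$ is $C^1$, and there are $0<l\le L$ such that all eigenvalues of $\mathrm{NTK}_w$ lie in $[l,L]$ for every $w$.
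- **(A2)** The map $w\mapsto J_w$ is Lipschitz.

We assume (A1) throughout. It makes $H_w$ invertible and $J_w$ surjective. Our proof of the theorem does not use (A2).

## 3 Distances for linear functions

The linear case shows what to aim for. Let
$$
\Pi_w=J_w^\top(J_wJ_w^\top)^{-1}J_w
$$
be the orthogonal projection onto $(\ker J_w)^\perp$.

**The GGN is comparable to this projection.** With $A=H_w^{1/2}J_w$ we have $\mathrm{GGN}_w=A^\top A$ and $\mathrm{NTK}_w=AA^\top$. Hence the GGN has kernel $\ker J_w$, and its non-zero eigenvalues are those of the NTK. For any network, linear or not, it follows that
$$
l\,\|\Pi_wv\|^2\ \le\ v^\top\mathrm{GGN}_w\,v\ \le\ L\,\|\Pi_wv\|^2\qquad\text{for all }w,v\in\mathbb R^D. \tag{2}
$$

**For a linear function this is already the theorem.** Let $F(w)=Jw$ and $H=I$. The classes are the translates of $\ker J$, so
$$
d_{\mathcal P}([w_0],[w_1])=\|\Pi(w_1-w_0)\|,\qquad d_{f^*H}(w_0,w_1)=\|J(w_1-w_0)\|.
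$$
By (2), the second distance lies between $\sqrt l$ and $\sqrt L$ times the first. Both extremes occur for $F(a,b,c)=(\sqrt l\,a,\sqrt L\,b)$, along the first and second axes.

## 4 Distances for neural networks

### 4.1 The quotient distance as a length

**Intuitively**, a path should pay only for the part of its velocity that crosses the level sets of $F$. For a nonlinear network the projection varies from point to point, so we integrate it and define
$$
d_\Pi(w_0,w_1)=\inf_\gamma\int_0^1\|\Pi_{\gamma(t)}\gamma'(t)\|\,dt,
$$
again over paths from $w_0$ to $w_1$. This recovers the quotient distance exactly.

**Lemma 4.1.** *For all $w_0,w_1\in\mathbb R^D$, we have $d_{\mathcal P}([w_0],[w_1])=d_\Pi(w_0,w_1)$.*

The proof (Appendices B.1 and B.2) uses only that $F$ is $C^1$ with surjective Jacobian.

### 4.2 Equivalence of the two distances

There are two statements relating the quotient to the GGN. The first, Proposition 4.4 of Roy et al. (2024), says that the two constructions identify the same weights.

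**Proposition 4.2.** *Under (A1) and (A2), $d_{f^*H}(w_0,w_1)=0$ if and only if $[w_0]=[w_1]$.*

The second is the main theorem. It contains Theorem 4.5 of Roy et al. (2024) and its extended form, their Theorem B.1. It follows by integrating (2) and applying Lemma 4.1.

**Theorem 4.3.** *Under (A1), for all $w_0,w_1\in\mathbb R^D$,*
$$
\sqrt l\;d_{\mathcal P}([w_0],[w_1])\ \le\ d_{f^*H}(w_0,w_1)\ \le\ \sqrt L\;d_{\mathcal P}([w_0],[w_1]). \tag{3}
$$
*In particular, the two distances vanish on the same pairs. For every $\epsilon>0$, the choice $\delta=\epsilon\min\{\sqrt l,1/\sqrt L\}$ gives, for all pairs at once,*
$$
\begin{aligned}
d_{\mathcal P}([w_0],[w_1])<\delta&\ \Longrightarrow\ d_{f^*H}(w_0,w_1)<\epsilon,\\
d_{f^*H}(w_0,w_1)<\delta&\ \Longrightarrow\ d_{\mathcal P}([w_0],[w_1])<\epsilon.
\end{aligned}
$$

**The constants are optimal**, by the example in Section 3. Propositions B.6 and B.8 of Roy et al. (2024) have the factors $3L$ and $6/l$, but those estimates use $l$ and $L$ as bounds on the singular values of $H_w^{1/2}J_w$. In terms of NTK eigenvalues the factors read $3\sqrt L$ and $6/\sqrt l$, so (3) removes the $3$ and the $6$.

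**Bounded weights.** The upper eigenvalue bound is more realistic on a ball than on all of $\mathbb R^D$. The proof of Theorem 4.3 applies unchanged on any open convex set where (A1) holds, with paths, level sets and chains taken inside that set.

## 5 Related work

The theorem, its setting, and the idea of splitting motion into kernel and image components are due to Roy et al. (2024). Their argument has six propositions. For the harder inequality it discretizes a path, projects each increment onto the kernel, and compares the GGN at neighbouring points. Two of these steps need repair. Their Proposition B.8 treats a straight step in the kernel as staying in one class, and their Proposition B.7 would force the kernel to be locally constant. Both fail for (1), which satisfies (A1) and (A2). We keep the splitting but apply it to velocities, so neither step arises. Miani (2026, Section 7.2.4) restates the equivalence without proving it there. We know of no other proof.

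The closest geometric relative of Lemma 4.1 is a theorem of del Hoyo and de Melo (2019), who express the chain pseudo-distance on the orbit space of a Riemannian groupoid through lengths of curves. There the orbits are locally equidistant, which the level sets of a network generally are not, and we do not use their result. Realizing a kernel vector by a curve in a level set is the classical description of the tangent space, often associated with Lyusternik.

Appendix C uses horizontal path lifting, a classical method of Ehresmann (1950) and Hermann (1960). Bonfiglioli et al. (2014) use the same pseudoinverse equation to prove quantitative openness of submersions, and they review its history. For neural networks, Benfenati and Marta (2022) study degenerate pullback metrics and their quotients by zero distance. Whittle et al. (2026) study horizontal paths and level sets under two-sided bounds on the Jacobian.

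## 6 Conclusion

The quotient distance and the pullback distance are the length distances of two matrix fields with the same kernel, $\Pi_w$ and $\mathrm{GGN}_w$. Their equivalence is therefore a comparison of eigenvalues. This view shortens the proof, gives the best constants, and removes the Lipschitz assumption from the theorem. As in the original setting, the network must be continuously differentiable and the NTK invertible, so ReLU kinks and singular output Hessians are not covered.

## References

- A. Benfenati and A. Marta. A singular Riemannian geometry approach to deep neural networks I. Theoretical foundations. arXiv:2201.09656, 2022.
- A. Bonfiglioli, A. Montanari and D. Morbidelli. A Hadamard-type open map theorem for submersions and applications to completeness results in control theory. arXiv:1408.3707, 2014.
- S. A. Broughton. Milnor numbers and the topology of polynomial hypersurfaces. *Invent. Math.* 92, 1988.
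- M. del Hoyo and M. de Melo. Geodesics on Riemannian stacks. arXiv:1906.03459, 2019.
- C. Ehresmann. Les connexions infinitésimales dans un espace fibré différentiable. *Colloque de Topologie*, Brussels, 1950.
- R. Hermann. A sufficient condition that a mapping of Riemannian manifolds be a fibre bundle. *Proc. Amer. Math. Soc.* 11, 1960.
- M. Miani. Calibrating your confidence requires thinking of all the ways you could be wrong. arXiv:2611.08997, 2026.
- H. Roy, M. Miani, C. H. Ek, P. Hennig, M. Pförtner, L. Tatzel and S. Hauberg. Reparameterization invariance in approximate Bayesian inference. *NeurIPS*, 2024. arXiv:2406.03334.
- G. Whittle, P. Vaidhyanathan, J. Ziomek, N. Ares and M. A. Osborne. Canonical regularisation of wide feature-learning neural networks. arXiv:2605.18180, 2026.

## A Recap

**Tools.** The proof of the theorem uses two textbook facts.

1. *Implicit function theorem.* If $F$ is $C^1$ and $J_w$ is surjective, then $w$ has a neighbourhood in its level set of the form $\{w+k+g(k):k\in B\}$. Here $B$ is an open ball about $0$ in $\ker J_w$, and $g:B\to(\ker J_w)^\perp$ is $C^1$ with $g(0)=0$ and $Dg(0)=0$. In particular, every $k\in\ker J_w$ is the initial velocity of a $C^1$ curve in $[w]$ starting at $w$, namely $c(h)=w+hk+g(hk)$.
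2. *Fundamental theorem of calculus.* A Lipschitz function $\varphi:[0,1]\to\mathbb R$ is differentiable almost everywhere, and $\varphi(1)-\varphi(0)=\int_0^1\varphi'(t)\,dt$.

**Does the regularity of paths matter?** It does not, and we take all paths to be piecewise $C^1$. By the first fact, the sets of points joined by such paths within a level set are relatively open. They are therefore its connected components, which no continuous path in the level set can leave. So they are exactly the classes $[w]$, and each class is closed.

For lengths, a piecewise $C^1$ path becomes $C^1$ if it is slowed to rest at its corners. It can then be approximated in the $C^1$ norm by smooth paths with the same endpoints. All these choices give the same infimum.

## B Proof for the equivalence of the two distances

We prove the two inequalities of Lemma 4.1 and then deduce the theorem.

### B.1 Proof of $d_\Pi\le d_{\mathcal P}$

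The straight segment gives $d_\Pi(p,q)\le\|p-q\|$. If $p\sim q$, then $d_\Pi(p,q)=0$, because a path in a level set has $J_\gamma\gamma'=0$. Concatenating paths gives the triangle inequality for $d_\Pi$. Applied along any chain from $w_0$ to $w_1$, it yields
$$
d_\Pi(w_0,w_1)\le\sum_{i=1}^n\|p_i-q_i\|.
$$
Take the infimum over chains. ∎

### B.2 Proof of $d_{\mathcal P}\le d_\Pi$

Let $u(w)=d_{\mathcal P}([w_0],[w])$. This function vanishes at $w_0$ and is constant on classes. It is $1$-Lipschitz, since a chain to $p$ extends to a chain to $q$ by the jump $(p,q)$. Hence $\varphi=u\circ\gamma$ is Lipschitz for any path $\gamma$ from $w_0$ to $w_1$.

Fix $t\in(0,1)$ at which $\gamma$ and $\varphi$ are differentiable, and put $w=\gamma(t)$ and $v=\gamma'(t)$. Since $v-\Pi_wv\in\ker J_w$, the implicit function theorem gives a curve $c$ in $[w]$ with $c(0)=w$ and $c'(0)=v-\Pi_wv$. As $h\downarrow0$,
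$$
\varphi(t+h)-\varphi(t)=u(\gamma(t+h))-u(c(h))\le\|\gamma(t+h)-c(h)\|=h\,\|\Pi_wv\|+o(h).
$$
Thus $\varphi'(t)\le\|\Pi_{\gamma(t)}\gamma'(t)\|$ for almost every $t$, and
$$
d_{\mathcal P}([w_0],[w_1])=\varphi(1)-\varphi(0)\le\int_0^1\|\Pi_{\gamma(t)}\gamma'(t)\|\,dt.
$$
Take the infimum over $\gamma$. ∎

### B.3 Proof of Theorem 4.3

Put $w=\gamma(t)$ and $v=\gamma'(t)$ in (2), take square roots and integrate. The infimum over $\gamma$ gives $\sqrt l\,d_\Pi\le d_{f^*H}\le\sqrt L\,d_\Pi$. Since $d_\Pi=d_{\mathcal P}$, this is (3), and the remaining claims follow directly from it. ∎

## C Proof of Proposition 4.2

This section is not used in the proof of the theorem. It needs the Picard–Lindelöf theorem in the following form. Let $V:[0,1]\times\mathbb R^D\to\mathbb R^D$ be continuous, and locally Lipschitz in its second variable uniformly in the first. Then $z'=V(t,z)$, $z(s)=p$ has a unique maximal solution. If this solution is bounded, it exists on all of $[0,1]$, and $z(1)$ depends continuously on $(s,p)$.

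*Proof.* A path in a level set has length zero, so $[w_0]=[w_1]$ implies $d_{f^*H}(w_0,w_1)=0$.

Conversely, let $\gamma$ be a $C^1$ path from $w_0$ to $w_1$, and put $y=F\circ\gamma$. The right inverse $J_w^+=J_w^\top(J_wJ_w^\top)^{-1}$ is locally Lipschitz by (A2). For each $s\in[0,1]$, solve
$$
z_s'(t)=J^+_{z_s(t)}\,y'(t),\qquad z_s(s)=\gamma(s).
$$
Then $(F\circ z_s)'=y'$, so $F\circ z_s=y$ and $H_{z_s(t)}=H_{\gamma(t)}$. Since $\Pi_{z_s}z_s'=z_s'$, inequality (2) gives
$$
l\,\|z_s'\|^2\ \le\ (z_s')^\top\mathrm{GGN}_{z_s}\,z_s'\ =\ (y')^\top H_\gamma\,y'\ =\ (\gamma')^\top\mathrm{GGN}_\gamma\,\gamma'.
$$
Every $z_s$ is therefore bounded and exists on $[0,1]$, and $\|z_0(1)-w_0\|\le\mathrm{len}(\gamma)/\sqrt l$.

The curve $s\mapsto z_s(1)$ is continuous, lies in the level set of $w_1$, and ends at $z_1(1)=w_1$. Classes are the connected components of level sets, so $z_0(1)\in[w_1]$. Taking the infimum over $\gamma$, we obtain
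$$
\inf_{q\in[w_1]}\|w_0-q\|\ \le\ d_{f^*H}(w_0,w_1)/\sqrt l.
$$
If the right-hand side is zero, then $w_0\in[w_1]$, because $[w_1]$ is closed. ∎

**Why is an argument needed?** The proof of Proposition B.2 in Roy et al. (2024) passes directly from distance zero to a path of length zero. Full rank alone does not justify this. Take $H=1$ and the polynomial $F(a,b)=a+a^2b$ of Broughton (1988), whose gradient never vanishes. Its zero set is the disjoint union of the closed sets $\{a=0\}$ and $\{ab=-1\}$, so $(0,0)\not\sim(1,-1)$.

For $0<\epsilon<1$, however, the curve $b=(\epsilon-a)/a^2$ joins $(\epsilon,0)$ to $(1,\epsilon-1)$ within $\{F=\epsilon\}$. Adding a straight segment at each end gives a path from $(0,0)$ to $(1,-1)$ of length $2\epsilon$. These inequivalent weights are thus at distance zero. The uniform lower bound in (A1) is what excludes this behaviour in the proof above.
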